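# DESCRIPTION LENGTH AND ASYMPTOTIC MINIMAX RISK FOR MIXED EFFECTS MODELS WITH MANY GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A two-stage code rounds the regression coefficients and then encodes the residuals. We show that the rounding error giving the shortest description determines the minimax estimation risk when the number $p$ of covariates is proportional to the number $N>p$ of observations. The covariates and the residual errors are Gaussian, and are independent of each other and of the random effects. The random effects contribution may have any joint distribution on a ball of radius $O(\sqrt N)$. Uniformly over these distributions, the mixture description length with a flat weight equals the shortest two-stage length minus $p/2$, up to $O(N^{19/20})$ in mean. Up to $O(N^{-1/40})$, the minimax risk lies between the expected optimal rounding errors for $p\pm O(N^{39/40})$ covariates. For stationary ergodic random effects with finite variance, this yields the limiting minimax risk at all but countably many ratios $p/N$. A single estimator attains that limit without knowing the process.

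**Key words and phrases:** Data compression, dependent errors, high-dimensional regression, linear mixed effects, minimax risk, minimum description length.

## 1. Introduction

The minimum description length (MDL) principle (Rissanen (1978)) charges a model for the precision with which its parameters are transmitted. For independent data and a few parameters, the appropriate precision is the standard error, and the charge is the BIC penalty. It is less clear how precisely the parameters can be known, or what they should cost, when the data are dependent and the parameters are numerous.

Li, Yao, Craiu and Zou (2014) took up this question for linear mixed effects (LME) models. They derived mixture MDL criteria and proved optimal redundancy for a known covariance and a fixed number of covariates. They also expanded their penalties under the Gaussian random design of Breiman and Freedman (1983), in which the number of covariates may be a fraction of the sample size. Their analysis whitens Gaussian data by a known covariance matrix, and they left the case of unknown dependence in this regime for further study.

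Exact results in the proportional regime are available mainly under independence. For independent errors with a known log-concave density, Bean, Bickel, El Karoui and Yu (2013) identified the best M-estimator; see also Donoho and Montanari (2016). For Bayesian linear estimation, the replica formulas of Tanaka (2002) were proved for independent coordinates or blocks by Reeves and Pfister (2019) and Barbier et al. (2020), and for memoryless output channels by Barbier et al. (2019). Proofs also exist for particular dependent signals, such as outputs of random networks (Gabrié et al. (2018); Chen and Xia (2023)) and rotationally invariant matrices (Xu et al. (2025)). Formulas for general and for Markov signals have been proposed on heuristic grounds (Reeves (2017); Truong (2023)). We know of no result that covers arbitrary joint distributions.

This paper gives such a result. We keep the Gaussian design and the Gaussian residual error of the LME model, and take $p/N$ bounded away from 0 and 1. We restrict only the size of the random effects contribution, and assume no independence, stationarity, mixing or normality for it. The main contribution is that one scalar minimization, the choice of precision in a two-stage code, determines both the mixture description length and the minimax risk.

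We also show that any code for the errors with redundancy $o(N)$ yields an estimator attaining the limiting risk, away from its jumps. Compression has been used for adaptive estimation by Merhav and Ziv (1990), and for signal recovery by Donoho (2002) and Jalali and Poor (2017). For fixed dimension and independent errors, adaptation goes back to work such as Bickel (1982). Recent treatments through score matching and through smoothed Fisher information are given by Feng et al. (2024) and Gupta et al. (2022), respectively.

The description lengths and the estimator are defined in Section 2, and the main results are stated in Section 3. Section 4 gives examples, Section 5 treats the choice of the number of covariates, and Section 6 concludes. The proofs are in the Appendix.

## 2. MDL for Mixed Effects Models with Many Covariates

### 2.1. Two-stage and mixture description lengths

Consider the model

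$$y=X\beta+\varepsilon,\qquad \varepsilon=u+e. \tag{2.1}$$

Here $X$ is an $N\times p$ matrix of independent standard normal entries, $e\sim N(0,\sigma^2I_N)$ with $\sigma^2>0$, and $u$ has a distribution $P$ on $\mathbb R^N$. The three are independent. In an LME model, $u=Z\mathbf b$ stacks the contributions of the random effects. Gaussian rows with a nonsingular covariance $\Omega$ are covered as well, if the loss is taken to be $(\hat\beta-\beta)^\top\Omega(\hat\beta-\beta)$.

Put $m=N-p$, let $g\sim N(0,I_N)$ be independent of $u$, and let $f_t$ be the density of $u+\sqrt t\,g$. For the realized $u$, the average length needed to encode a noisy copy is

$$\Lambda_u(t)=E_g\{-\log f_t(u+\sqrt t\,g)\}.$$

Rounding $\beta$ with squared error $t$ adds $N(0,tI_N)$ noise to the residuals. A spherical rounding cell of radius $\sqrt t$ has log volume $(p/2)\log(2\pi et/p)$, to first order. Under a flat weight on $\beta$, this motivates the *two-stage length*

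$$T_u(p,t)=\Lambda_u(\sigma^2+t)-\frac p2\log\frac{2\pi et}{p}. \tag{2.2}$$

We call its smallest minimizer over $t>0$ the *optimal rounding error* and denote it by $t_u(p)$. The *mixture length* (Hansen and Yu (2001)) with the same flat weight is

$$L(p)=-\log\int f_{\sigma^2}(y-Xb)\,db. \tag{2.3}$$

For fixed $p$, two-stage and mixture lengths are compared by a quadratic expansion of the log-likelihood (Wallace and Freeman (1987)). That expansion is not available when $p$ is proportional to $N$.

The statistical benchmark is the minimax risk when $P$ and $\sigma^2$ are known,

$$\mathcal R(p)=\inf_{\hat\beta}\sup_{\beta\in\mathbb R^p}E|\hat\beta-\beta|^2 .$$

### 2.2. Proposed estimator

Let $Q$ be a code for $\varepsilon$, that is, a distribution on $\mathbb R^N$ with a positive density. Its redundancy $R(Q)$ is the Kullback-Leibler divergence of the law of $\varepsilon$ from $Q$. The following estimator uses only $Q$ and the data.

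Draw an orthonormal basis $a_1,\dots,a_m$ of the orthogonal complement of the columns of $X$, uniformly at random. Let $A_j$ have rows $a_1^\top,\dots,a_j^\top$, and let $\Pi_j=I-A_j^\top A_j$. The contrasts $A_jy=A_j\varepsilon$ do not involve $\beta$. Put $n_0=\lceil\sqrt N\rceil$ and $m_0=m-n_0$. For $1\le j\le m_0$ and $\rho\in\{1,\dots,N\}$, form the damped posterior mean

$$\hat\varepsilon_{j,\rho}=E_{\varepsilon'\sim Q}\Big[\Pi_j\varepsilon'\exp\Big(-\frac{|\Pi_j\varepsilon'|^2}{2\rho N}\Big)\,\Big|\,A_j\varepsilon'=A_jy\Big]. \tag{2.4}$$

Let $\hat\varepsilon$ be the candidate that minimizes the held-out sum of squares $\sum_{i=m_0+1}^m\{a_i^\top(y-\hat\varepsilon_{j,\rho})\}^2$, and let $S_p$ be the minimum. The estimator is

$$\hat\beta_Q=(X^\top X)^{-1}X^\top(y-\hat\varepsilon). \tag{2.5}$$

Its risk does not depend on $\beta$.

## 3. Theoretical Justification

The first two results are uniform over all models that satisfy the following condition for a constant $v\ge2$.

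**Condition A.** $|u|^2\le vN$ almost surely, $1/v\le\sigma^2\le v$, and $1/v\le p/N\le1-1/v$.

We begin with data compression.

**Theorem 1.** *Under Condition A, there are $C$ and $N_0$, depending only on $v$, such that for $N\ge N_0$,*

$$E\Big|L(p)-\Big\{\min_{t>0}T_u(p,t)-\frac p2\Big\}\Big|\le CN^{19/20}.$$

The minimum is taken for the realized $u$, which is why no ergodicity is needed. If $P$ mixes several dependence structures, each has its own optimal precision.

The next result gives the minimizer its statistical meaning.

**Theorem 2.** *Under Condition A, let $k=\lceil N^{39/40}\rceil$. There are $C$ and $N_0$, depending only on $v$, such that for $N\ge N_0$,*

$$E\,t_u(p-k)-CN^{-1/40}\le\mathcal R(p)\le E\,t_u(p+2k)+CN^{-1/40}.$$

The shifts in $p$ allow for jumps of the minimizer, which do occur (Section 4). The exponents have not been optimized. For limiting statements, $u$ need not be bounded.

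**Condition B.** As $N\to\infty$, $p/N\to\gamma\in(0,1)$, and the residual variance converges to a limit $\sigma^2\in(0,\infty)$. The variables $|u|^2/N$ are uniformly integrable. For each $t>0$, $\Lambda_u(t)/N$ converges in probability to a constant $H(t)$.

**Corollary 1.** *Under Condition B, put*

$$\Phi_\gamma(t)=H(\sigma^2+t)-\frac\gamma2\log t .$$

*Then $N^{-1}\{L(p)+(p/2)\log(2\pi e^2/p)\}\to\min_t\Phi_\gamma(t)$ in probability. For all but countably many $\gamma$, the function $\Phi_\gamma$ has a unique minimizer $t^*(\gamma,\sigma^2)$. Whenever the minimizer is unique, $\mathcal R(p)\to t^*(\gamma,\sigma^2)$.*

Write $J=2H'$ for the Fisher information per observation. The stationary points of $\Phi_\gamma$ solve

$$t\,J(\sigma^2+t)=\gamma. \tag{3.1}$$

For independent errors this is the equation of Bean et al. (2013). It can have several roots, and the minimax risk is the root with the shortest description.

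The limit can be attained without knowing the dependence.

**Theorem 3.** *Suppose that $p/N\to\gamma\in(0,1)$, $\sigma^2$ is bounded, $|u|^2/N$ is uniformly integrable, and $R(Q)=o(N)$. Then*

$$\limsup_{N\to\infty}E|\hat\beta_Q-\beta|^2\le\inf_{0<\delta<1-\gamma}\ \limsup_{N\to\infty}\mathcal R(p+\lfloor\delta N\rfloor).$$

*If, in addition, Condition B holds and the minimizer is unique, then $E|\hat\beta_Q-\beta|^2\to t^*(\gamma,\sigma^2)$.*

## 4. Examples

**Gaussian LME models.** Let $u\sim N(0,ZDZ^\top)$, with any nested or crossed structure. Suppose that $\operatorname{tr}(ZDZ^\top)=O(N)$ and that the spectral distribution of $ZDZ^\top$ converges to $\mu$. Then $\Lambda_u(t)$ is a constant plus a quadratic form with variance at most $N/2$. Condition B holds with $H(t)=\frac12\int\log\{2\pi e(\lambda+t)\}\,d\mu(\lambda)$, and $t^*$ is the unique root of

$$\int\frac{t}{\lambda+\sigma^2+t}\,d\mu(\lambda)=\gamma .$$

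Suppose now that the covariance of $\varepsilon$ is unknown. Let it lie in a given linear space of dimension $d$, with trace at most $CN$ and eigenvalues at least $1/C$. The uniform mixture over a 1-net in Frobenius norm has redundancy $O(d\log N)$. Hence Theorem 3 applies when $d=o(N/\log N)$.

**Independent clusters.** Let $u$ consist of independent copies of a vector $u_1\in\mathbb R^r$ with finite variance and otherwise arbitrary distribution. By the law of large numbers, Condition B holds, and $rH(t)$ is the differential entropy of $u_1$ plus independent $N(0,tI_r)$ noise.

The limiting risk can be discontinuous. Take $r=1$, let $u_1=\pm1$ with equal probabilities, and let $\sigma^2$ be small. The left side of (3.1) is close to 1 for $\sigma^2\ll t\ll1$, but is bounded away from 1 at $t=1$, so it is not monotone. If the minimizer were unique for every $\gamma$, it would increase continuously from 0 to $\infty$, and (3.1) would force monotonicity. Thus the limiting risk jumps at some $\gamma$, as in Tanaka (2002).

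**Stationary ergodic random effects.** Let $u$ be the first $N$ terms of a stationary ergodic process with finite variance. Then $|u|^2/N$ is uniformly integrable. The Shannon-McMillan-Breiman theorem for densities (Barron (1985)) shows that $-N^{-1}\log f_t(u+\sqrt t\,g)$ converges in $L^1$ to the differential entropy rate of $u+\sqrt t\,g$. Condition B therefore holds with $H(t)$ equal to this rate.

One code serves all these processes. Enumerate as $Q_1,Q_2,\dots$ the laws with independent, identically distributed blocks whose block density is a finite mixture of spherical normal densities with rational parameters. All block lengths are allowed. Set $Q^*=\sum_i2^{-i}Q_i$.

Given $\delta>0$, choose a block length at which the block entropy of $\varepsilon$ per coordinate is within $\delta$ of the entropy rate. By quantizing $u$ on this block, we obtain a finite normal mixture within divergence $\delta$ of the block law. The corresponding $Q_i$ has redundancy at most $2\delta N+o(N)$, so $R(Q^*)=o(N)$. The same argument covers independent clusters. It also covers a convergent sequence of residual variances, since the entropy and cross-entropy per coordinate are equicontinuous in the variance. Corollary 1 and Theorem 3 now give the following.

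**Corollary 2.** *In model (2.1), let $u$ be stationary and ergodic, or consist of independent and identically distributed clusters of a fixed size, with finite variance. For all but countably many $\gamma\in(0,1)$, if $p/N\to\gamma$, then*

$$\lim E|\hat\beta_{Q^*}-\beta|^2=\lim\mathcal R(p)=\arg\min_{t>0}\Big\{H(\sigma^2+t)-\frac\gamma2\log t\Big\}.$$

*The estimator does not depend on the law of $u$ or on $\sigma^2$.*

## 5. Application to the Number of Covariates

Following Breiman and Freedman (1983) and Li et al. (2014), let $y=\sum_{j\ge1}\beta_jx^{(j)}+u+e$, where the columns $x^{(j)}$ are independent and standard normal. The coefficients may depend on $N$. When the first $p$ columns are fitted, model (2.1) holds with residual variance $\sigma^2+\sigma_p^2$, where $\sigma_p^2=\sum_{j>p}\beta_j^2$.

Let $\mathrm{Loss}(p)$ be the squared error of (2.5), extended by zeros, as an estimator of the whole coefficient sequence. Suppose that $Q=Q^*$, that $u$ is as in Corollary 2, and that $p/N\to\gamma\in(0,1)$ and $\sigma_p^2\to s$. Then, provided the minimizer is unique,

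$$E\,\mathrm{Loss}(p)\to s+t^*(\gamma,\sigma^2+s).$$

For $u=0$ this is the Breiman-Freedman value $s+(\sigma^2+s)\gamma/(1-\gamma)$.

To choose $p$, let $RSS_p$ be the least squares residual sum of squares, and define

$$U(p)=\frac{RSS_p+pS_p/n_0}{N-p}.$$

**Theorem 4.** *Suppose that $\sigma^2$ and $\sum_j\beta_j^2$ are bounded, and that $|u|^2=O_p(N)$. For any code $Q$,*

$$\max_{1\le p\le N/2}\big|U(p)-N^{-1}|u+e|^2-\mathrm{Loss}(p)\big|=o_p(1).$$

*Hence a minimizer $\hat p$ of $U$ over this range satisfies $\mathrm{Loss}(\hat p)=\min_{1\le p\le N/2}\mathrm{Loss}(p)+o_p(1)$.*

## 6. Conclusion

With proportionally many Gaussian covariates, dependence affects both compression and estimation, to first order, only through the curve $\Lambda_u(t)$. The minimum of the two-stage length gives the mixture length, and its location gives the minimax risk.

The proofs use the rotation invariance of the design, so they do not cover cluster-level covariates. The estimator involves high-dimensional posterior means, and we make no claim that it can be computed efficiently. Proper or sparsity-inducing weights on $\beta$, including the weights in the criteria of Li et al. (2014), are not treated here.

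## Appendix: Derivations and Technical Proofs

We add one contrast at a time, as do Reeves and Pfister (2019). The expanding path in Lemma 3, and its use with overlap concentration, follow the adaptive interpolation method of Barbier and Macris (2019). Arbitrary dependence is handled by the two-sided bound in Lemma 1 and by the low-entropy label in Lemma 4.

### A.1. Reduction to error contrasts

Let $O$ be Haar distributed on $SO(N)$. Write $A_j$ for its first $j$ rows and $\Pi_j=I-A_j^\top A_j$. For $j\le m$ these have the same law as in Section 2.2. Let $B(t)$ consist of the first $j$ coordinates of a Brownian motion independent of $(O,u)$, and put $W_j(t)=A_ju+B(t)$. Define:

- $\ell_j(t)$, the negative log-density of $W_j(t)$ given $O$, evaluated at $W_j(t)$, and $h_j(t)=E\ell_j(t)$;
- $\psi_j(t)=E\{B(t)\mid W_j(t),O\}/t$, the gradient of that negative log-density, and $J_j(t)=E|\psi_j(t)|^2$;
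- $V_j(t)=E|\Pi_j[u-E\{u\mid W_j(t),O\}]|^2+(N-j)t$.

Thus $V_j(\sigma^2)$ is the least mean squared error for estimating $\varepsilon$ from $(A_j\varepsilon,O)$. The quantity $V_j(t)$ is nonincreasing in $j$ and nondecreasing in $t$. Also, $\Lambda_u(t)=E\{\ell_N(t)\mid u\}$.

Integrating over the column space in (2.3) gives

$$L(p)=\ell_m(\sigma^2)+\tfrac12\log\det(X^\top X). \tag{A.1}$$

The determinant is distributed as a product of independent $\chi^2_j$ variables, $m<j\le N$. Under Condition A, its logarithm is therefore within $O(1)$ of $\sum_{j=m+1}^N\log j$ in $L^1$.

Given its column space, the law of $X$ is invariant under rotations of that space, and $X^\top X$ is Wishart. Hence, for any vector $z$ determined by $(A_m,\varepsilon)$, conditionally on $(A_m,\varepsilon)$,

$$|(X^\top X)^{-1}X^\top z|^2\sim|\Pi_mz|^2/\chi^2_{m+1}. \tag{A.2}$$

In a translation problem with squared error loss, a best equivariant estimator with finite risk is minimax (Girshick and Savage (1951); Kiefer (1957)). Here that estimator is $(X^\top X)^{-1}X^\top\{y-E(\varepsilon\mid A_m\varepsilon,A_m)\}$. By (A.2),

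$$\mathcal R(p)=V_m(\sigma^2)/(m-1). \tag{A.3}$$

### A.2. Auxiliary results

In Lemmas 1–4 we assume $|u|^2\le vN$ and $1/v\le\sigma^2\le v$. Constants $C$ depend only on $v$, and $N$ is large. Call $p$ *admissible* if $1/(2v)\le p/N\le1-1/(2v)$. Define

$$M_u(p)=\min_{t>0}\Big\{\Lambda_u(\sigma^2+t)-\frac p2\log t\Big\},\qquad G(p)=\min_{t>0}\Big\{h_N(\sigma^2+t)-\frac p2\log t\Big\}.$$

The bound $f_t\le(2\pi t)^{-N/2}$ and Jensen's inequality give

$$\frac N2\log(2\pi t)\le\Lambda_u(t)\le\frac N2\log(2\pi et)+\frac{2vN}t,$$

and the same bounds hold for $h_N$. For admissible $p$, all minimizers therefore lie in $[1/C,C]$. Fix an interval $I=[\sigma^2,C_0]$, with $C_0=C_0(v)$ large enough to contain the paths in Lemma 3, and put $I^+=[\sigma^2,C_0+1]$.

Let $\Gamma=\operatorname{Cov}\{B(t)/t\mid W_j(t),O\}$, so that the Hessian of the negative log-density is $I_j/t-\Gamma$. We use de Bruijn's identity (Stam (1959)), the formula for the derivative of Fisher information (see Villani (2000)), and two elementary bounds:

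$$2h_j'=J_j,\qquad J_j'=-E\|I_j/t-\Gamma\|_F^2,\qquad\frac j{v+t}\le J_j\le\frac jt. \tag{A.4}$$

The upper bound is Jensen's inequality. The lower bound follows from $E\psi_j^\top W_j=j$ and $E|W_j|^2\le j(v+t)$.

Let $u'$ be a draw from the posterior given $(W_j(t),O)$, conditionally independent of $u$. Put $B'=W_j(t)-A_ju'$ and $\theta_j(t)=B(t)^\top B'/t^2$. Then $E\theta_j=J_j$. Set

$$\delta_j(t)=\frac{4vN\,E|\theta_j(t)-J_j(t)|}{j(N-j)}.$$

**Lemma 1.** *For $2\le j\le N$,*

$$\frac12\log\frac{2\pi ej}{J_j}\le h_j-h_{j-1}\le\frac12\log\frac{2\pi eV_{j-1}}{N-j+1}. \tag{A.5}$$

*For $1\le j<N$,*

$$\log\frac{V_j}{N-j}\le\log\frac j{J_j}+\delta_j. \tag{A.6}$$

**Proof.** The difference $h_j-h_{j-1}$ is the entropy of the last coordinate of $W_j$ given the others and $O$. By symmetry of the rows, the mean Fisher information of this conditional density is $J_j/j$. Stam's inequality states that a density on the line with Fisher information $\mathcal I$ has entropy at least $\frac12\log(2\pi e/\mathcal I)$. With Jensen's inequality, this gives the left side of (A.5).

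The predictor $a_j^\top E(u\mid W_{j-1},O)$ of that coordinate has mean squared error $V_{j-1}/(N-j+1)$. The Gaussian maximum entropy bound gives the right side.

For (A.6), write $\langle\cdot\rangle$ for the posterior average over $u'$. Put $D=O(u-u')=(D_a,D_b)$ with $D_a\in\mathbb R^j$. Then $B'=B+D_a$, and the posterior weight is proportional to $\exp(-|B'|^2/2t)\,dP(u')$.

Hold $u$ and $B$ fixed, and rotate rows $i\le j$ and $l>j$ of $O$. The derivative $\partial$ with respect to the angle satisfies $\partial D_i=D_l$ and $\partial D_l=-D_i$. Hence

$$\partial\langle D_l\rangle=-\langle D_i\rangle-t^{-1}\big\langle B_i'D_l(D_l-\langle D_l\rangle)\big\rangle .$$

Haar invariance gives $E(B_i\,\partial\langle D_l\rangle)=0$. Divide by $t$ and sum over $i$ and $l$. Since $E(B^\top D_a)/t=tJ_j-j$, we obtain

$$(N-j)(j-tJ_j)=E\big[\theta_j\,D_b^\top(D_b-\langle D_b\rangle)\big].$$

The variable $D_b^\top(D_b-\langle D_b\rangle)$ has mean $V_j-(N-j)t$ and absolute value at most $4vN$. Therefore

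$$|J_jV_j-j(N-j)|\le4vN\,E|\theta_j-J_j|,$$

and (A.6) follows from $\log x\le x-1$. ∎

**Lemma 2.** *Let $\kappa_j=\int_{I^+}E|\ell_j(t)-h_j(t)|\,dt$. For $0<a\le1$,*

$$\int_IE|\theta_j-J_j|\,dt\le C\Big\{N^{3/4}+N\sqrt a+\frac{\sqrt N+\kappa_j}a\Big\}.$$

**Proof.** Omit the index $j$. Given $(W,O)$, the vectors $B/t$ and $B'/t$ are independent with mean $\psi$ and covariance $\Gamma$. Thus $\theta$ has conditional mean $|\psi|^2$ and conditional variance $2\psi^\top\Gamma\psi+\|\Gamma\|_F^2$. It follows that

$$E\big|\theta-|\psi|^2\big|\le(2J\,E\|\Gamma\|_F)^{1/2}+E\|\Gamma\|_F .$$

By (A.4), $\int_IE\|\Gamma\|_F^2\,dt\le CN$. The right side therefore has integral at most $CN^{3/4}$ over $I$.

It remains to compare $|\psi|^2$ with its mean. Itô's formula and the heat equation give

$$\ell(t+a)-\ell(t)=\int_t^{t+a}\psi^\top dB+\int_t^{t+a}\Big\{\frac{|\psi(r)|^2}2-\frac{E(|B(r)|^2-jr\mid W(r),O)}{r^2}\Big\}dr. \tag{A.7}$$

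The stochastic integral and the integral of the last term have $L^1$ norm at most $C\sqrt N$.

For $r\ge t$ we have $\psi(r)=E\{\psi(t)\mid W(r),O\}$, so $E|\psi(r)-\psi(t)|^2=J(t)-J(r)$. Consequently,

$$E\Big||\psi(t)|^2-\frac2a\{\ell(t+a)-\ell(t)\}\Big|\le\frac{C\sqrt N}a+C\big[N\{J(t)-J(t+a)\}\big]^{1/2}.$$

Replace $\ell$ by $h$, and use $E|Y-EY|\le2E|Y-c|$ for any constant $c$. Integration over $I$ completes the proof, because $\int_I\{J(t)-J(t+a)\}\,dt\le CNa$. ∎

For the next lemma, put

$$c_p=\frac12\sum_{j=N-p+1}^N\log\frac{2\pi e^2j}p,\qquad\Xi=\sum_{N/(2v)\le j<N}\int_I\delta_j(t)\,dt .$$

**Lemma 3.** *For admissible $p$ and $0<\omega\le1$,*

$$|h_{N-p}(\sigma^2)+c_p-G(p)|\le C\{N\omega+(1+\Xi)/\omega\}.$$

**Proof.** Let $s_m$ be uniform on $[\sigma^2,\sigma^2+\omega]$. By (A.4), moving the argument of any $h_j$ by at most $\omega$ within $I^+$ changes it by at most $CN\omega$. Also, $\log(J_j/j)$ is monotone and bounded on $I^+$. So if $s\in I$ has a density bounded by $1/\omega$, and $0\le\Delta\le C/N$, then

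$$E\log\frac{J_j(s)}{J_j(s+\Delta)}\le\frac C{N\omega}. \tag{A.8}$$

*Upper bound.* Let $t$ attain $G(p)$. Set $\Delta=t/p$ and $s_j=s_m+(j-m)\Delta$. Concavity of $h_j$, the left side of (A.5), and $x\ge1+\log x$ give

$$\begin{aligned}h_j(s_j)-h_{j-1}(s_{j-1})&\ge\frac{\Delta J_j(s_j)}2+\frac12\log\frac{2\pi ej}{J_j(s_{j-1})}\\&\ge\frac12\log(2\pi e^2j\Delta)-\frac12\log\frac{J_j(s_{j-1})}{J_j(s_j)}.\end{aligned}$$

Sum over $m<j\le N$, average over $s_m$, and apply (A.8). This yields $h_m(\sigma^2)+c_p\le G(p)+C(N\omega+1/\omega)$.

*Lower bound.* Now define $\Delta_j=1/J_j(s_j)$ and $s_{j+1}=s_j+\Delta_j$ for $m\le j<N$. By (A.4),

$$v+s_{j+1}\le(v+s_j)(1+1/j).$$

Hence the path stays in $I$ and $\Delta_j\le C/N$. Each map $s\mapsto s+1/J_j(s)$ has derivative at least one, so every $s_j$ has a density bounded by $1/\omega$.

Concavity gives $h_j(s_{j+1})\le h_j(s_j)+1/2$. Combining this with the right side of (A.5) and with (A.6),

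$$h_{j+1}(s_{j+1})-h_j(s_j)\le\frac12\log(2\pi e^2j\Delta_j)+\frac12\log\frac{J_j(s_j)}{J_j(s_{j+1})}+\frac12\delta_j(s_{j+1}).$$

Let $t=\sum_j\Delta_j$. By Jensen's inequality, the first terms on the right sum to at most $c_p+(p/2)\log t$. The remaining terms have an expected sum of at most $C(1+\Xi)/\omega$. Finally,

$$h_N(s_N)-\frac p2\log t\ge h_N(\sigma^2+t)-\frac p2\log t\ge G(p).$$

Averaging over $s_m$ proves the lower bound. ∎

For a general $P$, the quantity $\Xi$ need not be small. We make it small by conditioning on a label. A superscript $K$ denotes a quantity computed from the conditional law of $u$ given $K$.

**Lemma 4.** *There is a finite-valued function $K$ of $u$, with entropy $\operatorname{Ent}(K)\le CN^{2/3}\log N$, such that for all $1\le j\le N$ and $t\in I^+$,*

$$E|\ell_j(t)-h_j^K(t)|+E|\ell_j^K(t)-h_j^K(t)|\le CN^{2/3}\log N. \tag{A.9}$$

*Moreover, $E|M_u(p)-G^K(p)|\le CN^{5/6}\log N$ for admissible $p$.*

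**Proof.** Write

$$\ell_j(t)=\frac j2\log(2\pi t)-\log\int\exp\Big\{-\frac{|A_j(u-u')+B|^2}{2t}\Big\}dP(u').$$

Its gradient in $B$ is $\psi_j$, with mean square at most $CN$. Its gradient in $A_j$ is $\langle B'(u-u')^\top\rangle/t$, with mean squared Frobenius norm at most $CN^2$. Haar measure on $SO(N)$ satisfies a Poincaré inequality with constant $C/N$ (Meckes (2019, Chapter 5)). Together with the Gaussian Poincaré inequality, this gives

$$E\operatorname{Var}\{\ell_j(t)\mid u\}\le CN .$$

By (A.7), $E|\ell_j(t)-\ell_j(t')|\le C(N|t-t'|+\sqrt N)$. The increment $\ell_j(t)-\ell_{j-1}(t)$ is at least $\frac12\log(2\pi t)$ and has mean at most $\frac12\log\{2\pi e(v+t)\}$. Its $L^1$ norm is therefore bounded.

Take a grid with spacing $\lceil N^{2/3}\rceil$ in $j$ and $N^{-1/3}$ in $t$. It has $O(N^{2/3})$ points. Let $K$ list the integer parts of $E\{\ell_j(t)\mid u\}$ on this grid. Each entry is at most $CN$ in absolute value, which proves the entropy bound. By the preceding estimates, every $\ell_j(t)$ is within $CN^{2/3}$ of a function of $K$ in $L^1$.

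The difference $\ell_j-\ell_j^K$ is a log-likelihood ratio. Its mean is at most $\operatorname{Ent}(K)$, and its negative part has mean at most one. Thus $E|\ell_j-\ell_j^K|\le\operatorname{Ent}(K)+2$. Since $h_j^K=E(\ell_j^K\mid K)$, (A.9) follows.

Let $\varphi=\Lambda_u-h_N^K$. Conditioning on $u$ in (A.9) gives $E\int_{I^+}|\varphi|\le CN^{2/3}\log N$. The function $\varphi$ is $CN$-Lipschitz on $I^+$. For $h_N^K$ this follows from (A.4), and for $\Lambda_u$ it follows by differentiating

$$\Lambda_u(t)=\frac N2\log(2\pi et)-E_g\log\int\exp\Big\{-\frac{|u-u'|^2}{2t}-\frac{(u-u')^\top g}{\sqrt t}\Big\}dP(u').$$

Hence $\sup|\varphi|\le C(N\int|\varphi|)^{1/2}+C\int|\varphi|$, which proves the last assertion. ∎

The last lemma requires only $E|\varepsilon|^2<\infty$ and $R(Q)<\infty$. Let $R_j$ be the divergence of the true law of $A_j\varepsilon$ from its law under $Q$, averaged over $O$. By data processing, $R_j$ is nondecreasing in $j$ and lies in $[0,R(Q)]$.

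**Lemma 5.** *For $j\le N-2$ and any $\rho>0$, the vector (2.4) satisfies*

$$\{E|\Pi_j\varepsilon-\hat\varepsilon_{j,\rho}|^2\}^{1/2}\le V_j(\sigma^2)^{1/2}+b(\rho)+\{2\rho N(R_{j+1}-R_j)\}^{1/2},$$

*where $b(\rho)^2=E[|\varepsilon|^2\{1-\exp(-|\varepsilon|^2/(2\rho N))\}^2]$.*

**Proof.** Let $\tilde\varepsilon$ be (2.4) computed under the true law. By Jensen's inequality, its $L^2$ distance from $E(\Pi_j\varepsilon\mid A_j\varepsilon,A_j)$ is at most $b(\rho)$.

Put $\lambda=(\rho N)^{-1/2}$ and let $z\sim N(0,\Pi_j)$. For any vector $x$,

$$\lambda^{-1}E_z\{z\sin(\lambda z^\top x)\}=\Pi_jx\,\exp(-\lambda^2|\Pi_jx|^2/2).$$

Thus $\hat\varepsilon_{j,\rho}-\tilde\varepsilon=\lambda^{-1}E_z\{zF(z)\}$, where $F(z)$ is the difference between the two posterior means of $\sin(\lambda z^\top\varepsilon')$. Bessel's inequality gives $|\hat\varepsilon_{j,\rho}-\tilde\varepsilon|^2\le\rho N\,E_zF(z)^2$.

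The direction of $z$ has the conditional law of $a_{j+1}$. By Pinsker's inequality, $F(z)^2$ is at most twice the divergence between the two predictive laws of the contrast in that direction. By the chain rule, this divergence has mean $R_{j+1}-R_j$. The triangle inequality completes the proof. ∎

### A.3. Technical proofs of main theorems

**Proof of Theorem 1.** Apply Lemma 2 to each conditional law given $K$, with $a=N^{-2/9}$. By (A.9), $E\kappa_j^K\le CN^{2/3}\log N$. Therefore

$$E\int_I\delta_j^K\,dt\le\frac{CN^{8/9}\log N}{N-j},\qquad\frac N{2v}\le j<N,$$

and $E\,\Xi^K\le CN^{8/9}\log^2N$. With $\omega=N^{-1/18}$,

$$N\omega+(1+E\,\Xi^K)/\omega\le CN^{19/20}. \tag{A.10}$$

Lemmas 3 and 4 now give, for every admissible $p$,

$$E|h_{N-p}^K(\sigma^2)+c_p-M_u(p)|\le CN^{19/20}. \tag{A.11}$$

By (A.1), (A.9) and (A.11), $L(p)$ is within $CN^{19/20}$ of $M_u(p)-(p/2)\log(2\pi e^2/p)$ in $L^1$. This quantity equals $\min_tT_u(p,t)-p/2$. ∎

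**Proof of Theorem 2.** Unspecified arguments are $\sigma^2$. Comparing the two minimization problems at each other's minimizers gives, for admissible $p'$ and $p'+k$,

$$\frac k2\log t_u(p')\le M_u(p')-M_u(p'+k)\le\frac k2\log t_u(p'+k).$$

For $p'=p\pm k$, direct calculation gives $c_{p'+k}-c_{p'}=(k/2)\log(2\pi em/p)+O(k^2/N)$. Below, $\xi$ denotes nonnegative variables with

$$E\xi\le C(N^{19/20}/k+k/N)\le CN^{-1/40}.$$

By (A.11),

$$\log t_u(p')-\xi\le\frac2k\big(h^K_{N-p'}-h^K_{N-p'-k}\big)-\log\frac{2\pi em}p\le\log t_u(p'+k)+\xi. \tag{A.12}$$

*Lower bound.* The right side of (A.5) and the monotonicity of $V_j^K$ give

$$h^K_{m+k}-h^K_m\le\frac k2\log\frac{2\pi eV_m^K}{p-k}.$$

Taking $p'=p-k$ in (A.12), we get $\log(V_m^K/m)\ge\log t_u(p-k)-\xi$. Since $t_u$ is bounded, $V_m^K/m\ge t_u(p-k)-C\xi$. Revealing $K$ cannot increase the least mean squared error, so $V_m\ge EV_m^K$. The lower bound follows from (A.3).

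*Upper bound.* For $m-2k<j\le m-k$ and $s\ge\sigma^2$, we have $V^K_{m-k}\le V_j^K(s)$. Summing (A.6) and the left side of (A.5) over these $j$ gives

$$\frac k2\log\frac{2\pi eV^K_{m-k}}{p+2k}\le h^K_{m-k}(s)-h^K_{m-2k}(s)+\frac12\sum_j\delta_j^K(s).$$

Average over $s\in[\sigma^2,\sigma^2+\omega]$, and use (A.10) and (A.12) with $p'=p+k$. The result is $\log(V^K_{m-k}/m)\le\log t_u(p+2k)+\xi$. Since $V^K_{m-k}/m$ is bounded,

$$EV^K_{m-k}/m\le E\,t_u(p+2k)+CN^{-1/40}. \tag{A.13}$$

It remains to remove the label. Apply Lemma 5 conditionally on $K$, with $Q$ the unconditional law of $\varepsilon$ and $\rho=N^{1/10}$. The mean redundancy is at most $\operatorname{Ent}(K)$, and $b(\rho)^2\le CN/\rho^2$ for every value of $K$.

The vector $\hat\varepsilon_{j,\rho}$ does not use $K$, so $V_m\le E|\Pi_j\varepsilon-\hat\varepsilon_{j,\rho}|^2$ for $j\le m$. Average over $K$ and over $m-k\le j<m$. Minkowski's inequality gives

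$$\begin{aligned}V_m^{1/2}&\le(EV^K_{m-k})^{1/2}+\frac{C\sqrt N}\rho+\Big\{\frac{2\rho N\operatorname{Ent}(K)}k\Big\}^{1/2}\\&\le(EV^K_{m-k})^{1/2}+CN^{2/5}.\end{aligned}$$

Together with (A.13) and (A.3), this proves the upper bound. ∎

**Proof of Corollary 1.** Let $P^v$ be $P$ conditioned on $|u|^2\le vN$. Take $v$ so large that this event has probability $\pi_v\ge1/2$ and that Condition A holds for $P^v$ for all large $N$.

Under $P^v$, the negative log-densities computed from $P$ and from $P^v$ differ by at most $\log2+2$ in $L^1$. Hence $P^v$ has the same limit $H$. The Lipschitz bound in Lemma 4 makes the convergence uniform on compact subsets of $(0,\infty)$, in probability. As the minimizers stay in a compact set, $M_u(p)/N\to\min\Phi_\gamma$ under $P^v$. Theorem 1, followed by $v\to\infty$, gives the first assertion.

For $\gamma_1<\gamma_2$, every minimizer of $\Phi_{\gamma_1}$ is at most every minimizer of $\Phi_{\gamma_2}$. Values of $\gamma$ with several minimizers thus correspond to disjoint open intervals, so there are at most countably many.

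When the minimizer is unique, $t_u(p-k)$ and $t_u(p+2k)$ are bounded and converge in probability to $t^*$ under $P^v$. By Theorem 2, the minimax risk for $P^v$ tends to $t^*$.

Finally, put $\bar V=V_m(\sigma^2)-p\sigma^2$. Then

$$\pi_v\bar V(P^v)\le\bar V(P)\le\bar V(P^v)+4E\big(|u|^2;\,|u|^2>vN\big).$$

The second inequality follows by using the $P^v$ posterior mean, whose norm is at most $\sqrt{vN}$. Uniform integrability and (A.3) complete the proof as $v\to\infty$. ∎

**Proof of Theorem 3.** Condition on $(\varepsilon,A_{m_0})$. For each candidate $c=(j,\rho)$, put $d_c=\Pi_{m_0}(\varepsilon-\hat\varepsilon_c)$. The held-out sum of squares equals $|d_c|^2\zeta_c$, where $\zeta_c\sim\mathrm{Beta}(n_0/2,p/2)$.

For $0<x<1$, the random projection bound (Dasgupta and Gupta (2003)) gives, with an absolute constant $c_0>0$,

$$\Pr(|\zeta_c/E\zeta_c-1|>x)\le2\exp(-c_0n_0x^2). \tag{A.14}$$

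There are at most $N^2$ candidates, and $\zeta_c/E\zeta_c$ has bounded moments of orders $4$ and $-4$. Take $x=N^{-1/8}$ and use the Cauchy-Schwarz inequality on the exceptional event. This shows that $\max_c\zeta_c/\min_c\zeta_c$ has conditional mean $1+o(1)$, uniformly.

The selected candidate $\hat c$ satisfies $|d_{\hat c}|^2\le(\max_c\zeta_c/\min_c\zeta_c)\min_c|d_c|^2$. By (A.2),

$$E|\hat\beta_Q-\beta|^2\le\frac{1+o(1)}{m-1}\min_{j,\rho}E|\Pi_j\varepsilon-\hat\varepsilon_{j,\rho}|^2 .$$

Fix $\delta$ and an integer $\rho$. Since $R(Q)=o(N)$, some $j$ with $m-\lfloor\delta N\rfloor\le j\le m_0$ has $R_{j+1}-R_j=o(1)$. For this $j$, monotonicity and (A.3) give $V_j(\sigma^2)\le(m-1)\mathcal R(p+\lfloor\delta N\rfloor)$.

Apply Lemma 5, and let $N\to\infty$ and then $\rho\to\infty$. Uniform integrability gives $\sup_Nb(\rho)^2/N\to0$, which proves the inequality.

For the last assertion, let $\delta\downarrow0$ through values at which $\Phi_{\gamma+\delta}$ has a unique minimizer. These minimizers converge to $t^*(\gamma,\sigma^2)$. Corollary 1 then gives both the upper limit and the matching lower bound. ∎

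**Proof of Theorem 4.** Let $\varepsilon^{(p)}=u+e+\sum_{j>p}\beta_jx^{(j)}$, which is independent of the first $p$ columns. Gaussian and chi-squared tail bounds, the random projection bound, and a union bound give, uniformly in $p\le N/2$,

$$\frac{RSS_p}{N-p}=\frac{|\varepsilon^{(p)}|^2}N+o_p(1)=\frac{|u+e|^2}N+\sigma_p^2+o_p(1).$$

By (A.14), with probability tending to one, $|\zeta_c/E\zeta_c-1|\le N^{-1/8}$ for all $p$ and all candidates. Candidates with $\rho=1$ have squared norm at most $N$, so $|d_{\hat c}|^2=O_p(N)$ uniformly in $p$. Since $E\zeta_c=n_0/(p+n_0)$,

$$\frac{pS_p}{n_0}=\frac p{p+n_0}|d_{\hat c}|^2+o_p(N)=(1-\zeta_{\hat c})|d_{\hat c}|^2+o_p(N)=|\Pi_md_{\hat c}|^2+o_p(N).$$

By (A.2) and another union bound, $\mathrm{Loss}(p)=\sigma_p^2+|\Pi_md_{\hat c}|^2/(N-p)+o_p(1)$ uniformly in $p$. Combining these three relations proves the theorem. ∎
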